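# The communication cost of imbalance in Nash equilibrium seeking over directed networks with unknown weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many real numbers each of $N$ agents must transmit to approximate the Nash equilibrium of an aggregative game. The agents only observe weighted averages of their messages, with unknown row stochastic weights within a factor $1\pm\delta$ of uniform. The standard remedy for such imbalance is to exchange an $N$-dimensional estimate of the Perron-Frobenius eigenvector. For a Cournot game and any accuracy $\varepsilon$ below a constant multiple of $\delta$, we determine the optimal cost up to powers of $\log(1/\varepsilon)$. It is $1+\delta N$ for deterministic algorithms, and $1+\min\{\delta^2N,\delta^4/\varepsilon^2\}$ with shared randomness. The lower bounds hold for all Borel measurable algorithms, with exact arithmetic and unlimited memory, even on fixed networks that reach consensus in one step. The matching algorithms estimate no eigenvector and tolerate time-varying weights. They also apply to strongly monotone, Lipschitz aggregative games with bounded strategy sets.

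## I. Introduction

In many multi-agent systems, the cost of an agent depends on the average strategy of the whole population, which nobody can measure directly. The price in a Cournot market is the classical example. To reach a Nash equilibrium (NE), the agents must then reconstruct this average over a communication network. With doubly stochastic weights, messages of the same dimension as the average are enough [2].

On directed networks, often only row stochastic weights are available. Consensus is then biased by the left Perron-Frobenius (PF) eigenvector $q$ of the weight matrix. The usual remedy comes from distributed optimization [3], [4] and was brought to NE seeking by Bianchi and Grammatico [1]: each agent estimates $q$ online and rescales its own contribution by $1/q_i$. Time-varying weights were recently handled in [5], by steering the limit of the consensus instead of estimating it. All these schemes add $N$ numbers to every message, however small the imbalance. It is natural to ask how much communication the imbalance really costs.

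The lower bounds we know of do not answer this question. Those of [6] count iterations of linear-span methods with unrestricted message size. The impossibility results of [7] concern anonymous agents. Closest to our work, Kuhn and Oshman [8] proved that approximating the size of a directed network to relative error $\varepsilon$ takes $\Omega(\min\{N,\varepsilon^{-2}\}/B)$ rounds with $B$-bit messages. Here, instead, the size is known and the messages are real numbers, each of which can encode arbitrarily many bits. Classical bounds for real messages rule out such encodings by assuming smoothness [9]. That assumption would be too restrictive here, since our algorithms rely on rounding.

*Contribution:* We consider algorithms that access the network only through weighted averaging, as [1, Alg. 2] and the scheme of [5] do, with weights within a factor $1\pm\delta$ of $1/N$. For a Cournot game, one uncorrected average gives error $O(\delta)$. For accuracy $\varepsilon\le c\delta$, with $c$ an absolute constant, we prove the following.

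- Every deterministic algorithm must transmit $\Omega(\delta N)$ numbers per agent, and $O((1+\delta N)\log(\delta/\varepsilon))$ suffice. So a cost of order $N$ is unavoidable for fixed $\delta$, even at constant accuracy, but avoidable on nearly balanced networks (§III-A).
- With shared randomness, the optimal cost is $1+\min\{\delta^2N,\delta^4/\varepsilon^2\}$, up to powers of $\log(1/\varepsilon)$. In particular, error $\delta^2$ takes $O(\log^2(1/\delta))$ numbers for every $N$, against $\Omega(\delta N)$ for deterministic algorithms (§III-B).
- The upper bounds $1+\delta N$ and $1+\delta^2N$ extend to strongly monotone, Lipschitz aggregative games with bounded strategy sets, up to factors independent of $N$ and $\delta$ (§IV).

*Basic notation:* $[n]:=\{1,\dots,n\}$ and $\mathbf 1$ is the all-ones vector. For a vector $u$ and an index set $J$, $u_J$ is the corresponding subvector; $\bar u$ is the mean of the components of $u$. $\|\cdot\|$ is the Euclidean or spectral norm, $A^+$ the pseudoinverse, $\mathrm{Id}$ the identity matrix and $\preceq$ the semidefinite order. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change from line to line.

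## II. Mathematical setup

### A. The game

Each agent $i\in[N]$, $N\ge2$, chooses $x_i\in\Omega_i$ to minimize a cost $J_i(x_i,x_{-i})$. Let $\Omega:=\prod_i\Omega_i$ and $\bar x:=\frac1N\sum_ix_i$.

**Standing Assumption 1.** Each $\Omega_i\subseteq[0,1]^m$ is nonempty, closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$, with $\nabla_{x_i}J_i(x)=F_i(x_i,\bar x)$, where $F_i(x_i,\cdot)$ is $\ell$-Lipschitz on $\mathbb R^m$. The pseudo-gradient $F(x):=(F_i(x_i,\bar x))_{i\in[N]}$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\Omega$. □

There is then a unique NE $x^*$ [10]. We call $x$ an *$\varepsilon$-solution* if $\|x-x^*\|\le\varepsilon\sqrt N$.

Our benchmark is a Cournot game with $\Omega_i=[0,1]$, price $1-\bar x$ and private *types* $\theta_i\in[0,1]$:
$$J_i(x)=\tfrac{N-1}{2N}x_i^2+\tfrac{1-\theta_i}{2}x_i-(1-\bar x)x_i.\tag{1}$$
Here $F_i=x_i+\bar x-(1+\theta_i)/2$, so $\mu=1$, $\ell=2$ and
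$$x_i^*=(1+2\theta_i-\bar\theta)/4.\tag{2}$$

### B. Network communication

In one *exchange*, each agent $j$ transmits one real number $y_j$, and each agent $i$ receives $\sum_jw_{i,j}y_j$. A round with $d$-dimensional messages counts as $d$ exchanges.

**Standing Assumption 2.** For some $\delta\in(0,1/3]$, the weight matrix of every exchange belongs to
$$\mathcal W_\delta:=\{W\in\mathbb R^{N\times N}\mid W\mathbf 1=\mathbf 1,\ |Nw_{i,j}-1|\le\delta\ \ \forall i,j\}.$$
The matrices may vary between exchanges, but their sequence is fixed before the algorithm runs. □

**Remark 1.** Our upper bounds carry over to sparse networks. Let $W$ be row stochastic and irreducible, with positive diagonal and $|Nq_j-1|\le\delta/2$ for all $j$. By [1, Lemma 1], $W-\mathbf 1q^\top$ has norm $\bar\sigma<1$ in the $q$-weighted Hilbert space. Hence $|[W^\tau]_{i,j}-q_j|\le\sqrt{q_j/q_i}\,\bar\sigma^\tau\le2\bar\sigma^\tau$. If $\bar\sigma^\tau\le\delta/(4N)$, then $W^\tau\in\mathcal W_\delta$, and $\tau$ consensus steps emulate one exchange. The same holds for time-varying networks whose $\tau$-step products lie in $\mathcal W_\delta$. □

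### C. Partial-decision information scenario

Agent $i$ knows its index, $\Omega_i$, $F_i$, and the constants $N,\delta,\mu,\ell$. In a *deterministic algorithm* for (1), the messages and the output of agent $i$ are arbitrary Borel functions of $\theta_i$ and of the numbers it has received so far. In a *randomized algorithm*, they are Borel functions also of a shared random seed, independent of the game and of the network.

**Definition 1.** $T_{\rm det}$ is the least $T$ for which some deterministic algorithm with $T$ exchanges outputs an $\varepsilon$-solution of (1), for all types and all weight sequences in $\mathcal W_\delta$. $T_{\rm rand}$ is the analogue for randomized algorithms that succeed with probability at least $2/3$ on every instance. □

Both numbers are at least $1$ when $\varepsilon$ is below an absolute constant. Indeed, without communication, changing $\lfloor N/2\rfloor$ types shifts the equilibrium strategies of the other agents but not their outputs.

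**Remark 2.** The agents observe neither the weights nor the individual messages. This is how [1, Alg. 2] uses the network, and it is also the situation on wireless channels with unknown gains [11]. Our lower bounds are not claimed outside this model. Within it, they are due to imbalance alone: if the matrices in $\mathcal W_\delta$ are also column stochastic, $T$ consensus steps return $\bar\theta$ with error at most $\delta^T$. □

## III. Fully-distributed Nash equilibrium seeking

By (2), solving (1) amounts to estimating $\bar\theta$. We therefore state our algorithms as averaging routines, and reuse them in §IV.

### A. Case 1: Deterministic algorithms

Algorithm 1 adds integers in groups so small that rounding removes the error caused by the weights. Decoding an integer combination from an analog superposition is the principle of compute-and-forward [12].

> **Algorithm 1** (parameter $B\in\mathbb N$)
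>
> 1. Agent $j$ writes $\theta_j=\sum_{l=1}^B2^{-l}b_{j,l}+2^{-B}\rho_j$, with $b_{j,l}\in\{0,1\}$ and $\rho_j\in[0,1]$.
> 2. The agents are split into consecutive groups of size $\lfloor1/(3\delta)\rfloor$, the last possibly smaller. For each $l$ and each group, the members send $Nb_{j,l}$ and the others send $0$. Every agent rounds the received numbers to the nearest integer and adds them over the groups, obtaining $c_l$.
> 3. Each agent $j$ sends $\rho_j$. Agent $i$ receives $\hat\rho_i$ and returns $\frac1N\sum_l2^{-l}c_l+2^{-B}\hat\rho_i$.

**Lemma 1.** Algorithm 1 uses at most $B(6\delta N+1)+1$ exchanges, and every agent obtains $\bar\theta$ with error at most $\delta2^{-B}$. □

*Proof.* Each number received in step 2 is within $1/3$ of the sum of the bits of the group, so $c_l=\sum_jb_{j,l}$. Moreover $|\hat\rho_i-\bar\rho|\le\delta$. The count follows from $\lfloor1/(3\delta)\rfloor\ge1/(6\delta)$. ∎

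For example, take $N=10^6$, $\delta=10^{-3}$ and $B=10$. Then $30{,}041$ numbers per agent solve (1) with $\varepsilon=2.5\cdot10^{-7}$, whereas a single round of eigenvector estimation takes $10^6$.

For the lower bounds, we recast an algorithm as a sequence of adaptive linear queries. A Borel map on $\mathbb R^t$, with values in $\mathbb R^t$ or $\mathbb R^{t\times k}$, is *causal* if its $s$-th row depends only on $r_1,\dots,r_{s-1}$.

**Definition 2.** An *$(n,t)$-scheme* is a family of causal maps $v_j^b:\mathbb R^t\to\mathbb R^t$, $j\in[n]$, $b\in\{0,1\}$, whose first components equal $1$. For $u\in\{0,1\}^n$, let $A_u(r):=[v_1^{u_1}(r)\ \cdots\ v_n^{u_n}(r)]$. The *transcript* of $(u,g)$, with $g\in\mathbb R^n$, is the unique solution of $r=A_u(r)g$. □

A deterministic algorithm with $T$ exchanges induces an $(n,T+2)$-scheme for every $n\le N$, as follows. Split the agents into $n$ blocks of sizes $k_j\in[N/(2n),2N/n]$. Give each agent $i$ of block $j$ the type $u_j$ and the weight $q_i=g_j/\sum_lk_lg_l$, and use the constant matrix $W=\mathbf 1q^\top$. With $\eta:=\delta/3$,
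$$g\in[1-\eta,1+\eta]^n\ \Longrightarrow\ W\in\mathcal W_\delta.\tag{3}$$
Let $v_j^b(r)$ list the numbers $1$ and $k_j$, followed by the total message of block $j$ in each exchange. These messages are computed for type $b$ and received values $r_3/r_2,r_4/r_2,\dots$ (read as $0$ if $r_2=0$). In the $s$-th exchange, every agent then receives $r_{s+2}/r_2$. Thus the output of an agent depends only on its type and on the transcript.

The next lemma is the basis of both lower bounds. It says that a transcript carries a bounded amount of information about the types, whatever the encoding. That gains with bounded densities limit what a real signal conveys is also the theme of [13], in a different setting.

**Lemma 2.** For every $(n,t)$-scheme with $t\le n$, there is a measure $\nu$ on $\mathbb R^t$, of total mass at most $(6n/t)^{2t}$, with the following property. Let $g$ have independent components with densities bounded by $1/w$, $w\in(0,1]$. Then, for every $u$ and every Borel set $E$, the transcript $r$ of $(u,g)$ satisfies
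$$\mathbb P(r\in E,\ g\in[0,2]^n)\le w^{-t}\nu(E).\qquad\square$$

It follows that some transcript is compatible with all type patterns on a large set of agents.

**Lemma 3.** Consider an $(n,t)$-scheme with $t\le n$, and let $w\in(0,1]$, $\gamma\in(0,1/2)$ satisfy
$$t\log\frac{36n^2}{wt^2}<2\gamma^2n.\tag{4}$$
Then there are $r\in\mathbb R^t$ and $J\subseteq[n]$, with $|J|=\lceil(\frac12-\gamma)n\rceil$, such that every pattern in $\{0,1\}^J$ extends to some $u$ with $r=A_u(r)g$ for some $g\in[1-\frac w2,1+\frac w2]^n$. □

This is not yet enough, because all these vectors $u$ could have the same mean. To change the mean, we look for agents whose messages can be offset by small changes in the weights of the others.

**Lemma 4.** Let $a_1,\dots,a_n\in\mathbb R^d$ and $p\in(0,1]$, with $pn\ge64000(d+1)$. There is $J\subseteq[n]$ with $|J|\ge pn/8$ such that
$$\sum_{j\in J}|y^\top a_j|\le p\sum_{j\in[n]}|y^\top a_j|\quad\text{for all }y\in\mathbb R^d.\qquad\square$$

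**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $N\ge2$, $\delta\in(0,1/3]$ and $0<\varepsilon\le c\delta$,
$$c\,\delta N\ \le\ T_{\rm det}\ \le\ C(1+\delta N)\log(\delta/\varepsilon).$$
The lower bound already holds for binary types and constant matrices $W=\mathbf 1q^\top\in\mathcal W_\delta$. □

*Proof.* The upper bound follows from Lemma 1 and (2), with $B=\lceil\log_2(\delta/\varepsilon)\rceil$.

For the lower bound, take an algorithm with $t:=T+2\le c_0\delta N$, where $c_0$ is a small absolute constant, and consider its $(N,t)$-scheme. Condition (4) holds with $w=\eta$ and $\gamma=1/4$. Indeed, its left side increases with $t$, and so is at most $c_0\delta N\log(108/(c_0^2\delta^3))<N/8$. Lemma 3 provides a transcript $r$ and a set $J_0$ with $N/4\le|J_0|\le N/2$. We fix $r$ and write $v_j^b$ for $v_j^b(r)$.

We now apply Lemma 4 three times; its hypothesis holds because $c_0$ is small.

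- With $p=1/2$ and the vectors $(v_j^0)_{j\in J_0}$, we get $J_1\subseteq J_0$.
- With $p=1/2$ and the vectors $(v_j^1)_{j\in J_1}$, we get $J_2\subseteq J_1$.
- With $p=\eta/4$ and the stacked vectors $(v_j^0,v_j^1)\in\mathbb R^{2t}$, $j\in J_2$, we get $J\subseteq J_2$.

Then $|J|\ge10^{-5}\delta N$ and, for all $y\in\mathbb R^t$,
$$\sum_{j\in J}\big(|y^\top v_j^0|+|y^\top v_j^1|\big)\le\frac\eta4\Big(\sum_{j\in J_0\setminus J_1}|y^\top v_j^0|+\sum_{j\in J_1\setminus J_2}|y^\top v_j^1|\Big).\tag{5}$$

By Lemma 3, there is a pair $(u,g)$ with transcript $r$ and $g\in[1-\frac\eta2,1+\frac\eta2]^N$, such that $u=1$ on $J_1\setminus J_2$ and $u=0$ on the rest of $J_0$. Let $u'$ be obtained from $u$ by switching the types in $J$ to $1$. Set $z:=\sum_{j\in J}g_j(v_j^0-v_j^1)$ and $H:=J_0\setminus J_2$. By (5) and $g_j\le2$,
$$y^\top z\le\frac\eta2\sum_{j\in H}|y^\top v_j^{u_j}|\quad\text{for all }y.$$
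The right side is the support function of the compact convex set $\{\sum_{j\in H}h_jv_j^{u_j}:|h_j|\le\eta/2\}$. Hence $z$ belongs to this set. Let $h$ be the corresponding coefficients, extended by zero outside $H$. Then
$$A_{u'}(r)(g+h)=A_u(r)g-z+z=r.$$

Therefore $(u,g)$ and $(u',g+h)$ have the same transcript, and both are admissible by (3). The agents outside $J$, at least $N/2$ of them, give the same outputs in the two instances. By (2), their equilibrium strategies differ by $|J|/(4N)$. In one of the instances, the error is thus at least $\frac12\sqrt{N/2}\,|J|/(4N)>10^{-7}\delta\sqrt N$.

For $\varepsilon\le10^{-7}\delta$, this shows $T_{\rm det}+2>c_0\delta N$. The claim follows since $T_{\rm det}\ge1$. ∎

### B. Case 2: Randomized algorithms

In a fixed group of $k$ agents, the weights can cause an error of order $\delta k$. In a random group, the error is $k$ times a common bias, plus a fluctuation of order $\delta\sqrt k$. Algorithm 2 cancels the bias by transmitting each group together with a negative multiple of a group already decoded. Groups of size about $\delta^{-2}$ can then be used.

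> **Algorithm 2** (accuracy $\varepsilon'\in(0,\frac12]$, failure probability $\beta\in(0,\frac12]$)
>
> **Initialization:** Set
> $$B=\lceil\log_2(4/\varepsilon')\rceil,\qquad n_0=\min\{N,\lceil8\delta^2\log(4/\beta)/\varepsilon'^2\rceil\},$$
> $$\Lambda=\log(8Bn_0/\beta),\qquad h=\max\{1,\lfloor1/(200\delta^2\Lambda)\rfloor\}.$$
> Draw a shared, uniformly random ordering of the agents, and let $S$ consist of the first $n_0$. Cut $S$ into consecutive groups $S_1,\dots,S_K$, with $|S_k|=\min\{2^{k-1},h\}$ and the last possibly smaller. Let $b_{j,l}$ be as in Algorithm 1.
>
> 1. For each $l\in[B]$ and $k=1,\dots,K$, run one exchange. Set $\pi_k=0$ if $|S_k|=1$, and $\pi_k=|S_k|/|S_{k-1}|$ otherwise. Agents in $S_k$ send $Nb_{j,l}$, agents in $S_{k-1}$ send $-\pi_kNb_{j,l}$, and the others send $0$. Agent 1 adds $\pi_kc_{k-1,l}$ to the received number and rounds, obtaining $c_{k,l}$. (Here $S_0=\emptyset$, $c_{0,l}=0$.)
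> 2. Agents in $S$ send $(1-N/n_0)\theta_j$ and the others send $\theta_j$. Agent 1 adds $\frac1{n_0}\sum_{k,l}2^{-l}c_{k,l}$ to the received number and projects the result onto $[0,1]$.
> 3. Agent 1 broadcasts the first $B$ binary digits of the result, one per exchange, while the others send $0$.

**Lemma 5.** With probability at least $1-\beta$, Algorithm 2 gives every agent $\bar\theta$ with error at most $\varepsilon'$. The number of exchanges is at most
$$C\Big(1+\min\Big\{\delta^2N,\frac{\delta^4\log(4/\beta)}{\varepsilon'^2}\Big\}\Big)\log^2\frac1{\varepsilon'\beta}.\qquad\square$$

No algorithm does substantially better.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for all $N\ge2$, $\delta\in(0,1/3]$ and $0<\varepsilon\le c\delta$,
$$\frac{c\,M}{\log^3(1/\varepsilon)}\ \le\ T_{\rm rand}\ \le\ C(1+M)\log^2(1/\varepsilon),\qquad M:=\min\Big\{\delta^2N,\frac{\delta^4}{\varepsilon^2}\Big\}.$$
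The lower bound already holds for binary types and constant matrices $W=\mathbf 1q^\top\in\mathcal W_\delta$. □

Two indistinguishable instances no longer suffice for the proof, as they would depend on the seed. We draw types and weights at random instead. We show that, given the transcript and some side information, a fraction of about $\delta^2$ of the block types remain independent and uncertain.

**Remark 3.** By (2), Theorems 1 and 2 also hold for average consensus, and for the distributed minimization of $\sum_i(x-\theta_i)^2$, in the same communication model. □

## IV. General aggregative games

Consider the projected pseudo-gradient iteration
$$x_i^{k+1}=\operatorname{proj}_{\Omega_i}\big(x_i^k-\tfrac{\mu}{\ell^2}F_i(x_i^k,z_i^k)\big),\qquad x_i^0\in\Omega_i,\tag{6}$$
where $z_i^k$ is agent $i$'s estimate of $\bar x^k$, computed coordinate by coordinate with one of our routines.

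**Theorem 3.** Let Standing Assumptions 1–2 hold, $\varepsilon\in(0,\frac12]$, $\kappa:=\ell/\mu$ and $\Gamma:=\log(2m\kappa/\varepsilon)$. With Algorithm 1, iteration (6) finds an $\varepsilon$-solution in at most $Cm\kappa^2(1+\delta N)\Gamma^2$ exchanges. With Algorithm 2, it does so with probability at least $2/3$, in at most $Cm\kappa^2(1+\delta^2N)\Gamma^3$ exchanges. □

*Proof.* Compute each coordinate with accuracy $\varepsilon'=\varepsilon/(4\kappa\sqrt m)$, and let $E_k:=\|x^k-x^*\|/\sqrt N$. With exact averages, (6) is a contraction with factor $\sqrt{1-\kappa^{-2}}$ and fixed point $x^*$. Hence
$$E_{k+1}\le\big(1-\tfrac1{2\kappa^2}\big)E_k+\sqrt m\,\varepsilon'/\kappa,\qquad E_0\le\sqrt m.$$
Thus $E_K\le\varepsilon$ for $K=\lceil2\kappa^2\log(2\sqrt m/\varepsilon)\rceil$. It remains to bound the cost of the $mK$ calls. Use Lemma 1 with $B=\lceil\log_2(1/\varepsilon')\rceil$, or Lemma 5 with $\beta=1/(3mK)$ and a fresh ordering for each call. ∎

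## V. Conclusion

When a network is accessed only through averages with unknown weights in $\mathcal W_\delta$, removing the bias costs about $\delta N$ numbers per agent. With shared randomness, it costs about $\min\{\delta^2N,\delta^4/\varepsilon^2\}$. For fixed $\delta$, no deterministic encoding avoids a cost comparable to sending one PF eigenvector. For small $\delta$, much less is needed. Up to logarithmic factors, time-varying weights cost no more than constant ones.

Our deterministic bounds match up to constants when $\varepsilon$ is of order $\delta$; otherwise, logarithmic gaps remain. We have not optimized the constants. The optimal cost on a prescribed sparse topology is also left open.

## Appendix

### 1) Auxiliary results

We use the following known facts.

**(F1)** *Hoeffding's inequalities* [14]. For $\gamma>0$, $\sum_{k\le(1/2-\gamma)n}\binom nk\le2^ne^{-2\gamma^2n}$. If $e\in[-\delta,\delta]^N$ and $S$ is a uniformly random $k$-subset of $[N]$, then $\mathbb P(|\sum_{j\in S}e_j-k\bar e|\ge a)\le2\exp(-a^2/(2k\delta^2))$ for $a>0$.

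**(F2)** *Sauer–Shelah lemma* [15]. If $U\subseteq\{0,1\}^n$ and $|U|>\sum_{k<d}\binom nk$, then $\{u_J:u\in U\}=\{0,1\}^J$ for some $J$ with $|J|=d$.

**(F3)** *Reweighting* [16, Lemma 1]. For $a_1,\dots,a_n\in\mathbb R^t$ and $\alpha>0$, there are $\omega_j\in[0,1]$, all but at most $t/\alpha$ equal to $1$, such that $\omega_j^2a_j^\top\tilde G^+a_j\le\alpha$ for all $j$, where $\tilde G=\sum_j\omega_j^2a_ja_j^\top$.

**(F4)** *Matrix Chernoff bound* [17, Th. 1.1]. If $X_j$ are independent $t\times t$ matrices with $0\preceq X_j\preceq\alpha\,\mathrm{Id}$ and $\|\sum_j\mathbb EX_j\|=p$, then $\mathbb P(\|\sum_jX_j\|\ge6p)\le t(e/6)^{6p/\alpha}$.

**(F5)** *Consequence of the Berry–Esseen theorem.* Consider a sum of independent variables, each bounded in modulus by $b$, with total variance $V>0$. It falls in a given interval of length $a$ with probability at most $C(a+b)/\sqrt V$.

We also need a change-of-variables formula for adaptive queries. Fix a causal map $A:\mathbb R^t\to\mathbb R^{t\times k}$. For a causal *offset* $\psi:\mathbb R^t\to\mathbb R^t$, let $\Phi_\psi(y)$ be the unique solution of $r=A(r)y+\psi(r)$. The fiber $Y_\psi(r):=\{y:A(r)y+\psi(r)=r\}$ is empty or an affine subspace. Let $\mathcal R_\psi:=\{r:Y_\psi(r)\ne\emptyset\}$.

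**Lemma 6.** There are $\sigma$-finite measures $\lambda_\psi$, concentrated on $\mathcal R_\psi$, such that:

(i) for every Borel $f\ge0$, the image of $f(y)\,dy$ under $\Phi_\psi$ has $\lambda_\psi$-density $r\mapsto\int_{Y_\psi(r)}f$;

(ii) any two of them, $\lambda_\psi$ and $\lambda_{\psi'}$, agree on $\mathcal R_\psi\cap\mathcal R_{\psi'}$.

In (i), the integral is with respect to Lebesgue measure on the fiber, which is a unit mass if the fiber is a point. □

*Proof.* Let $\rho_s(r)$ be the distance of row $s$ of $A(r)$ from the span of the earlier rows. It depends only on $r_1,\dots,r_{s-1}$, and not on $\psi$. Define $\lambda_\psi$ through successive kernels. Given $r_1,\dots,r_{s-1}$, use $dr_s/\rho_s$ if $\rho_s>0$. Otherwise, use a unit mass at the only value of $r_s$ compatible with the first $s-1$ equations.

On the affine subspace defined by those equations, $r_s$ is an affine function of $y$ whose gradient has norm $\rho_s$. Applying Fubini's theorem for $s=1,\dots,t$ gives (i).

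For (ii), let $E\subseteq\mathcal R_\psi\cap\mathcal R_{\psi'}$. We claim that the two iterated integrals of the indicator of $E$ over $r_s,\dots,r_t$ agree, for every prefix $r_1,\dots,r_{s-1}$ compatible with both offsets. This follows by backward induction on $s$. Indeed, either the two kernels at step $s$ coincide, or they are unit masses at different points. In the latter case no element of $E$ has that prefix, and both integrals vanish. ∎

### 2) Proof of Lemma 2

Let $S\subseteq[n]$ with $1\le|S|\le t$, and $u_S\in\{0,1\}^S$. Let $A_S(r)$ have columns $v_j^{u_j}(r)$, $j\in S$, and set $\Delta_S:=\{y\in\mathbb R^S_{\ge0}:\mathbf 1^\top y\le2n\}$. Take the image of Lebesgue measure on $\Delta_S$ under the map $\Phi_0$ associated with $A_S$. Define $\nu$ as the sum of these images over all pairs $(S,u_S)$. Its mass is
$$\sum_{k=1}^t\binom nk2^k\frac{(2n)^k}{k!}\le\Big(\frac{en}t\Big)^t\Big(\frac{4en}t\Big)^t\le\Big(\frac{6n}t\Big)^{2t}.$$

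Now fix $u$, and let $0\ne g\in[0,2]^n$. By Carathéodory's theorem for cones, $r=A_u(r)g$ is a nonnegative combination of linearly independent columns of $A_u(r)$. By the first row, the coefficients add up to $r_1=\mathbf 1^\top g\le2n$. So, if $r\in E$, then $r$ lies in one of the Borel sets
$$E_S:=\{r\in E:\ A_S(r)\text{ has full column rank},\ r\in A_S(r)\Delta_S\}.$$

Fix $S$ and condition on $(g_j)_{j\notin S}$. Then $r=\Phi_\psi(g_S)$, with $\psi=\sum_{j\notin S}g_jv_j^{u_j}$. Over $E_S$, the nonempty fibers are points, and $E_S\subseteq\mathcal R_0$. By Lemma 6, the conditional probability of $\{r\in E_S\}$ is at most
$$w^{-t}\lambda_\psi(E_S\cap\mathcal R_\psi)\le w^{-t}\lambda_0(E_S)=w^{-t}\operatorname{vol}\big(\Phi_0^{-1}(E_S)\big).$$
Finally, $\Phi_0^{-1}(E_S)\subseteq\Delta_S\cap\Phi_0^{-1}(E)$, by the full rank condition. Summing over $S$ proves the claim. ∎

### 3) Proof of Lemma 3

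Let $Q:=[1-\frac w2,1+\frac w2]^n$ and $U(r):=\{u:r\in A_u(r)Q\}$. Lemma 2, with $g$ uniform on $Q$, gives $\nu(\{r:u\in U(r)\})\ge w^t$ for every $u$. Summing over $u$, we find an $r$ with
$$|U(r)|\ge2^nw^t(6n/t)^{-2t}>2^ne^{-2\gamma^2n},$$
where we used (4). The conclusion follows from (F1) and (F2). ∎

### 4) Proof of Lemma 4

Extracting coordinates by (F2) in this way is an idea from Banach space theory; see [18]. Let $t=d+1$.

*One halving step.* Suppose $n\ge8000t$, and set $w=\gamma=(t/n)^{1/3}\le1/20$. Condition (4) reads $\log(36(n/t)^{7/3})<2(n/t)^{1/3}$, which is true. Apply Lemma 3 to the constant scheme $v_j^b=(1,ba_j)$, obtaining $r$ and $J$.

Given $y$, prescribe two patterns on $J$: let $u_j=1$ exactly when $y^\top a_j>0$, and let $u'_j=1-u_j$. They extend to pairs $(u,g)$ and $(u',g')$ with transcript $r$, so that
$$\sum_j(g_ju_j-g'_ju'_j)\,y^\top a_j=0.$$
The terms with $j\in J$ are at least $(1-\frac\gamma2)|y^\top a_j|$, and the others are at least $-(1+\frac\gamma2)|y^\top a_j|$. Hence
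$$\sum_{j\in J}|y^\top a_j|\le\tfrac12\big(1+\tfrac\gamma2\big)\sum_{j\in[n]}|y^\top a_j|.$$

*Iteration.* Repeat this step $k=\lceil\log_2(2/p)\rceil$ times, each time on the subset just selected. The sizes obey $n_0=n$ and $n_{i+1}=\lceil(\frac12-\gamma_i)n_i\rceil\le n_i/2$, with $\gamma_i=(t/n_i)^{1/3}$. As long as $n_i\ge8000t$, we have $\sum_{l\le i}\gamma_l\le5\gamma_i\le1/4$. Therefore, for $i<k$,
$$n_{i+1}\ge2^{-i-1}n\prod_{l\le i}(1-2\gamma_l)\ge2^{-k-1}n\ge pn/8\ge8000t.$$
So all $k$ steps are legitimate, and the final set has at least $pn/8$ elements. The accumulated factor is at most $2^{-k}e^{1/8}\le p$. ∎

### 5) Proof of Lemma 5

Consider an exchange in step 1, and suppose that $c_{k-1,l}$ is the exact sum of the bits in $S_{k-1}$. Let $e_j:=(Nw_{1,j}-1)b_{j,l}\in[-\delta,\delta]$, with the weights of that exchange. The vector $e$ does not depend on the random ordering.

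If $|S_k|=1$, the error before rounding is at most $\delta\le1/3$. Otherwise $h\le1/(200\delta^2\Lambda)$, $\pi_k\le2$, and the error equals
$$\Big(\sum_{j\in S_k}e_j-|S_k|\bar e\Big)-\pi_k\Big(\sum_{j\in S_{k-1}}e_j-|S_{k-1}|\bar e\Big).$$
By (F1), each parenthesis exceeds $1/10$ in modulus with probability at most $2\exp(-\Lambda)$. If neither does, the rounding is correct. Thus all $c_{k,l}$ are exact, except with probability at most $4Bn_0\exp(-\Lambda)=\beta/2$. Agent 1 then knows the sample mean $\bar\theta_S$ up to $2^{-B}\le\varepsilon'/4$.

In step 2, let $e_j:=(Nw_{1,j}-1)\theta_j$. Agent 1 receives
$$\bar\theta-\bar\theta_S+\Big(\bar e-\frac1{n_0}\sum_{j\in S}e_j\Big).$$
The last term vanishes if $n_0=N$. Otherwise, by (F1), it exceeds $\varepsilon'/2$ in modulus with probability at most $\beta/2$. In step 3 the digits are read exactly, since the weights are positive, and truncation adds at most $\varepsilon'/4$.

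There are $B(K+1)+1$ exchanges, with $K\le2+\log_2n_0+400\delta^2\Lambda n_0$. Since $B$, $\Lambda$ and $\log n_0$ are at most $C\log(1/(\varepsilon'\beta))$, the bound follows. ∎

### 6) Proof of Theorem 2

The upper bound is Lemma 5, with $\varepsilon'=\varepsilon$ and $\beta=1/3$. For the lower bound, set
$$L:=\log\frac1\varepsilon,\quad s:=\frac{\delta}{9\sqrt L},\quad p:=\frac{s^2}{48},\quad n:=\min\Big\{N,\Big\lfloor\frac{c_1\delta^2}{\varepsilon^2L}\Big\rfloor\Big\}\le\varepsilon^{-2}.$$
The absolute constants $c_1$, $c_2$ and $c$ are chosen small, in this order. We show that no successful algorithm satisfies
$$t:=T+2\le c_2\,pn/L.\tag{7}$$
This gives $T_{\rm rand}+3\ge cM/L^3$, and the theorem follows from $T_{\rm rand}\ge1$.

Assume (7), and note that it makes $pn$ large. Use $n$ blocks, with $u$ uniform on $\{0,1\}^n$ and $g=\mathbf 1+s\xi$, where $\xi$ is an independent standard Gaussian vector. Then $g\in[1-\eta,1+\eta]^n$ with probability at least $1-2ne^{-9L/2}\ge0.99$. By (3) and averaging, we can fix a seed for which the algorithm succeeds with probability at least $0.66$. Consider the induced $(n,t)$-scheme, let $r$ be the transcript of $(u,g)$, and write $v_j^b$ for $v_j^b(r)$.

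Independently of $(u,g)$, form a set $J$ by including each $j\in[n]$ independently with probability $p$. Then $pn/2\le|J|\le2pn$ with probability at least $0.99$. Define
$$Z:=(r,J,u_{J^c}),\qquad G:=\sum_{j\notin J}v_j^{u_j}(v_j^{u_j})^\top.$$
Let $I$ be a largest subset of $J$, with ties broken by a fixed rule, such that
$$\sum_{j\in I}\big(v_j^0(v_j^0)^\top+v_j^1(v_j^1)^\top\big)\preceq24p\,G.\tag{8}$$
Both $G$ and $I$ are functions of $Z$.

*Step 1: The messages actually sent from $J$ are dominated.* We claim that, with probability at least $0.99$,
$$\exists J'\subseteq J:\quad|J\setminus J'|\le\frac{pn}{40},\qquad\sum_{j\in J'}v_j^{u_j}(v_j^{u_j})^\top\preceq12p\,G.\tag{9}$$
Fix $(u,g)$, and apply (F3) to $a_j=v_j^{u_j}$ with $\alpha=p/L$. Apply (F4) with $X_j=\omega_j^2(\tilde G^+)^{1/2}a_ja_j^\top(\tilde G^+)^{1/2}$ if $j\in J$, and $X_j=0$ otherwise. Except with probability at most $te^{-4L}\le\varepsilon^2$, we get
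$$\sum_{j\in J}\omega_j^2a_ja_j^\top\preceq6p\,\tilde G,\qquad\text{and hence}\qquad G\succeq(1-6p)\tilde G\succeq\tilde G/2.$$
Take $J'=\{j\in J:\omega_j=1\}$. By (7), $\mathbb E|J\setminus J'|\le pt/\alpha\le c_2pn$. Markov's inequality proves the claim.

*Step 2: The set $I$ is large.* Draw $u'_J$ from the conditional law of $u_J$ given $Z$, with fresh randomness. Property (9) depends only on $(Z,u_J)$, so it also holds for $u'_J$ with probability at least $0.99$.

Consider the event that $g\in[0,2]^n$, $|J|\ge pn/2$, and $u_J,u'_J$ differ in at most $|J|/4$ positions. By Lemma 2, its probability can only increase if we replace the law of $r$ given $u$, restricted to $\{g\in[0,2]^n\}$, by $s^{-t}\nu$. After this replacement, $u_J$ is uniform and independent of $(Z,u'_J)$. By (F1) and (7), the probability is at most
$$s^{-t}(6n/t)^{2t}e^{-pn/16}\le e^{CtL-pn/16}\le0.01.$$

Consider the indices at which $u_J$ and $u'_J$ differ and which lie in both sets given by (9). They satisfy (8), as one sees by adding the two inequalities. Since $\frac18-\frac2{40}>\frac1{14}$, with probability at least $0.95$ we have
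$$g_J\in[0,2]^J,\qquad|J|\le2pn,\qquad|I|\ge pn/14.\tag{10}$$

*Step 3: The conditional law of $u_I$.* Given $(J,u,g_J)$, we have $r=\Phi_\psi(\xi_{J^c})$, with
$$A=s\,[v_j^{u_j}]_{j\notin J},\qquad\psi=\sum_{j\notin J}v_j^{u_j}+\sum_{j\in J}g_jv_j^{u_j}.$$
By Lemma 6(i), the $\lambda_\psi$-density of $r$ is $(2\pi)^{-\operatorname{rank}A(r)/2}e^{-R^2/2}$, where $R$ is the distance from the origin to $Y_\psi(r)$. The same lemma gives $\mathbb E\|\xi_{J^c}\|^2=\mathbb E[R^2+\dim Y_\psi(r)]$, so
$$\mathbb ER^2=\mathbb E\operatorname{rank}A(r)\le t.\tag{11}$$
Only $\psi$ depends on $u_J$. By Lemma 6(ii), the finitely many measures $\lambda_\psi$ obtained by varying $u_J$ are the restrictions of one measure to the sets $\mathcal R_\psi$. We can therefore apply Bayes' rule.

Condition on $Z':=(Z,g_J,u_{J\setminus I})$, and assume (10). Let $y:=2u_I-\mathbf 1\in\{\pm1\}^I$. Then $\psi(r)=\psi_0+\sum_{j\in I}y_jd_j$, where $\psi_0$ and $d_j:=g_j(v_j^1-v_j^0)/2$ are determined by $Z'$. By (8),
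$$\sum_{j\in I}d_jd_j^\top\preceq48p\,G=A(r)A(r)^\top.$$
Thus every $d_j$ lies in the range of $A(r)$, so the fiber is nonempty for every value of $y$. Moreover, $D:=A(r)^+[d_j]_{j\in I}$ satisfies $\|D\|\le1$. With $z:=A(r)^+(r-\psi_0)$, we have $R=\|z-Dy\|$. The conditional law of $y$ is therefore proportional to $\exp(-\frac12\|z-Dy\|^2)$.

*Step 4: Decoupling.* We use a Gaussian decomposition known from high-temperature spin systems [19]. Let $P:=(\mathrm{Id}-D^\top D)^{1/2}$. Condition also on $\tilde y:=Py+\zeta$, where $\zeta$ is a fresh standard Gaussian vector in $\mathbb R^I$. Since $\|Dy\|^2+\|Py\|^2=|I|$ is constant, the conditional law of $y$ becomes proportional to $\exp(h^\top y)$, where
$$h:=D^\top z+P\tilde y=y+D^\top(z-Dy)+P\zeta.$$
So the $y_j$ are conditionally independent, with variances $\cosh^{-2}h_j$.

By (11) and Markov's inequality, $R^2\le100t$ and $\|\zeta\|^2\le100|I|$, except with probability at most $0.02$. By (7) and (10), $100t\le|I|$. Consequently, the event $\mathcal E$ that (10) holds and $\|h\|\le12\sqrt{|I|}$ has probability at least $0.93$. It is determined by $(Z',\tilde y)$.

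On $\mathcal E$, at least half of the indices in $I$ have $|h_j|\le17$. Up to a term determined by $Z'$, $\bar\theta$ equals $\sum_{j\in I}\frac{k_j}{2N}y_j$, with coefficients in $[\frac1{4n},\frac1n]$. By (F5), $\bar\theta$ falls in any given interval of length $16\varepsilon$ with conditional probability at most
$$\frac{C(\varepsilon n+1)}{\sqrt{pn}}\le C\sqrt{c_1}+\frac C{\sqrt{pn}}\le0.1.\tag{12}$$

*Step 5: Conclusion.* On $\mathcal E$, the blocks outside $J$ contain at least $(1-4p)N\ge3N/4$ agents. Their types $\theta_i$ and outputs $x_i$ are determined by $Z$. If $x$ is an $\varepsilon$-solution, at most $N/4$ agents have $|x_i-x_i^*|>2\varepsilon$. By (2), the median of $1+2\theta_i-4x_i$ over the agents in these blocks is then within $8\varepsilon$ of $\bar\theta$.

Success therefore places $\bar\theta$ in an interval of length $16\varepsilon$ determined by $Z$. By (12), the success probability is at most $0.07+0.1<0.66$, a contradiction. ∎
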